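\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\pend}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\prf}{\noindent(Proof) }
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\OO}{\mathcal{O}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\journal{}

\begin{document}
\begin{frontmatter}

\title{Enumerating the extreme points of a bisubmodular polyhedron in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matsui, Naitoh and Zhan showed that the set $V$ of extreme points of a bisubmodular polyhedron in $\mathbb{R}^n$ can be listed in $\OO(n^4|V|)$ time and $\OO(n^2)$ space.
We give a Las Vegas algorithm with $\OO(n\log n\,|V|)$ expected time and $\OO(n)$ space.
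This is within a logarithmic factor of the time needed to write down the output.
In the worst case the algorithm takes $\OO(n^2|V|)$ time and has $\OO(n^3)$ delay.
A deterministic variant makes $\OO(n\log n\,|V|)$ oracle calls and uses $\OO(n^2|V|)$ time and $\OO(n^2)$ space.
The method is a reverse search that examines only $\OO(n)$ edges per vertex on average and does not construct the signed posets of the vertices.
\end{abstract}

\begin{keyword}
Bisubmodular functions \sep base polyhedra \sep vertex enumeration \sep signed poset \sep reverse search
\end{keyword}

\end{frontmatter}

\section{Introduction}

\noindent{\bf Motivation}:
A bisubmodular polyhedron in $\mathbb{R}^n$ is described by exponentially many inequalities, yet the greedy algorithm produces a vertex from a signed ordering with only $n$ function evaluations.
The difficulty in listing the whole vertex set $V$ is that exponentially many orderings may give the same vertex.
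We show that repetitions can be avoided at an average cost per vertex close to that of one greedy run.
\medskip

\noindent{\bf Related work}:
Three lines of research are close to this article.
\begin{itemize}
\item[-] Matsui, Naitoh and Zhan \cite{mnz} applied the reverse search of Avis and Fukuda \cite{af} to bisubmodular polyhedra.
They obtained $\OO(n^4|V|)$ time, $\OO(n^2)$ space and $\OO(n^6)$ delay.
For the special case of base polyhedra, Zhan \cite{zhan} had obtained $\OO(n^3|V|)$ time.
We know of no better bound on the total time for either class.
\item[-] Ando and Fujishige \cite{andof} described the tight sets at a vertex, and the adjacency of vertices, by signed posets \cite{reiner}.
The polymatroid case is treated in \cite{bct}.
We use this structure throughout.
\item[-] The vertices of a 0/1-polytope can be listed by backtracking on the coordinates \cite{bl}.
Merino and M\"utze \cite{mm} reduced the cost to $\OO(\log n)$ linear optimizations per vertex, and Fink et al.\ \cite{fink} to an amortized constant number.
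These methods rely on each coordinate having only two values.
Our work lies in reaching the vertices that such backtracking misses.
\end{itemize}

\noindent{\bf The main contribution}:
Theorem \ref{th:main} gives the last three rows of the following table.
As in \cite{mnz}, an oracle call counts as one step.
\begin{center}\small
\begin{tabular}{|l|c|c|c|}
\hline
 & time per vertex & calls per vertex & space\\
\hline
\cite{zhan}, base polyhedra only & $\OO(n^3)$ & $\OO(n^3)$ & $\OO(n^2)$\\
\cite[Theorem 3.3]{mnz} & $\OO(n^4)$ & $\OO(n^4)$ & $\OO(n^2)$\\
\hline
deterministic & $\OO(n^2)$ & $\OO(n^2)$ & $\OO(n)$\\
Las Vegas, in expectation & $\OO(n\log n)$ & $\OO(n\log n)$ & $\OO(n)$\\
deterministic variant & $\OO(n^2)$ & $\OO(n\log n)$ & $\OO(n^2)$\\
\hline
\end{tabular}
\end{center}
The output consists of $n|V|$ numbers, so the Las Vegas time bound is optimal up to the factor $\log n$.
If one evaluation takes time $\tau\ge n$, the deterministic variant runs in $\OO(\tau n\log n\,|V|)$ time.
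We also lower the delay to $\OO(n^3)$ (Proposition \ref{pr:delay}).

A search that inspects every edge cannot run in nearly linear time, since each vertex of the base polyhedron of the uniform matroid of rank $\lfloor n/2\rfloor$ has $\lfloor n^2/4\rfloor$ neighbors.
The new ingredient is a spanning forest that lies within a set of at most $2n|V|$ edges and whose edges can be recognized in logarithmic amortized time.
We combine it with three known devices: binary search for exchangeable elements, as in \cite{clssw}; a random ranking of the ground set, as in \cite{cohen}; and Uno's alternating output \cite{uno}.
\medskip

\noindent{\bf Possible applications}:
Base polyhedra, polymatroids, generalized polymatroids and convex hulls of jump systems are bisubmodular polyhedra \cite{bc,fuji}.
For instance, the base polyhedron of a submodular function $\rho$ on $N$ with $\rho(\emptyset)=0$ arises from $f(X,Y)=\rho(X)+\rho(N\setminus Y)-\rho(N)$.
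Hence our bounds also improve that of \cite{zhan}, and they apply to the core of a convex game.
\medskip

\noindent{\bf Outline}:
Section \ref{sec:def} collects what we need about signed posets, pivots and reverse search.
Section \ref{sec:alg} defines the forest and analyzes the algorithm, and Section \ref{sec:con} lists open questions.
The subroutines are given in the appendices.

\section{Definitions and preliminaries}\label{sec:def}

\subsection{Bisubmodular polyhedra and their extreme points}

Let $N=\{1,\dots,n\}$ with $n\ge2$.
A \emph{literal} is an element $e$ of $\{\pm1,\dots,\pm n\}$.
Its \emph{index} is $|e|$, and we write $\bar e=-e$ and $\bar S=\{\bar e\mid e\in S\}$.
A \emph{signed set} is a set of literals with distinct indices; a pair $(X,Y)$ of disjoint subsets of $N$ is identified with $X\cup\bar Y$.
We write $S+e$ for $S\cup\{e\}$ and $S-e$ for $S\setminus\{e\}$.
For $x\in\mathbb{R}^N$ put $x(\bar i)=-x(i)$ and $x(S)=\sum_{e\in S}x(e)$.
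The vector $\chi_S\in\mathbb{R}^N$ has $\chi_S(e)=1$ for $e\in S$ and is zero at the indices that do not occur in $S$.
We write $\chi_e$ for $\chi_{\{e\}}$.
For signed sets $S,T$ define
\[
S\sqcup T=(S\setminus\bar T)\cup(T\setminus\bar S),\qquad
S\circ T=S\sqcup(S\sqcup T)=S\cup(T\setminus\bar S).
\]
A real function $f$ on signed sets with $f(\emptyset)=0$ is \emph{bisubmodular} if
$f(S)+f(T)\ge f(S\sqcup T)+f(S\cap T)$ for all $S,T$.
Its polyhedron is
\[
{\rm P}_*(f)=\{x\in\mathbb{R}^N\mid x(S)\le f(S)\text{ for all signed sets }S\},
\]
and $V$ denotes the set of its extreme points, or vertices.

\begin{theorem}[Extreme point theorem \cite{bc,ck}]\label{th:ext}
A vector $x$ belongs to $V$ if and only if there are literals $e_1,\dots,e_n$ with distinct indices such that $x(e_t)=f(S_t)-f(S_{t-1})$ for all $t$, where $S_t=\{e_1,\dots,e_t\}$.
\end{theorem}

We call $(e_1,\dots,e_n)$ an \emph{ordering} of $x$.
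A signed set $S$ is \emph{tight} at $x$ if $x(S)=f(S)$.
Since $\chi_S+\chi_T=\chi_{S\sqcup T}+\chi_{S\cap T}$, the tight sets at a vertex are closed under $\cap$ and $\sqcup$, and hence under $\circ$.

Arithmetic operations, comparisons and calls to an oracle for $f$ take one step each, and space is counted in words.
Oracle arguments are passed by reference.
Each one is specified by a constant number of stored arrays and integers, from which any entry of its characteristic vector can be read in constant time.

\subsection{Signed posets and pivots}

This subsection restates part of the theory of \cite{andof} in terms of literals, with short proofs.
Fix $x\in V$ and an ordering $(e_1,\dots,e_n)$ of $x$.
Define
\[
d\preceq_x e\iff \chi_S(d)\ge\chi_S(e)\text{ for every set $S$ tight at }x .
\]
Note that $d\preceq_x e$ if and only if $\bar e\preceq_x\bar d$.
We write $d\lessdot_x e$, and call $d$ a \emph{lower cover} of $e$, if $d\prec_x e$ with no literal strictly between them.
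A literal $e$ is \emph{saturated} if it lies in a tight set, that is, if $\bar e\not\preceq_x e$.
In that case $\dep_x(e)$ is the smallest tight set containing $e$.
Let $L$ be the sequence $(e_1,\dots,e_n,\bar e_n,\dots,\bar e_1)$, and let $L_q$ be the set of its first $q$ terms.

\begin{lemma}\label{le:order}
\begin{itemize}
\item[\rm(a)] The relation $\preceq_x$ is a partial order, and $L$ is a linear extension of it.
\item[\rm(b)] If $e$ is saturated, $S$ is tight and $\bar e\notin S$, then $S\cup\dep_x(e)$ is a tight signed set.
\item[\rm(c)] If $e$ is saturated, then $\dep_x(e)=\{d\mid d\preceq_x e\}$.
\item[\rm(d)] A signed set is tight if and only if it is a down-set of $\preceq_x$.
\end{itemize}
\end{lemma}
\prf
(a) The relation is reflexive and transitive.
If $d$ comes after $e$ in $L$, then $\chi_{S_t}(d)<\chi_{S_t}(e)$ for some $t$, so $d\not\preceq_x e$.

(b) The tight set $S\circ\dep_x(e)$ contains $e$, so it contains all of $\dep_x(e)$.

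(c) Tight sets are down-sets by definition, which gives one inclusion.
Let $d\in\dep_x(e)$ and let $S$ be tight.
If $\chi_S(e)=1$, then $d\in S$.
If $\chi_S(e)=0$, then $\bar d\notin S$ by (b).
Hence $d\preceq_x e$.

(d) Each literal $e$ of a signed down-set $S$ has $\bar e\not\preceq_x e$ and so is saturated.
By (c), $S$ is obtained from the sets $\dep_x(e)$, $e\in S$, by $\sqcup$.
\pend

Part (d) will be used without further mention.
Suppose now that $e$ is saturated and $d\lessdot_x e$.
Put $G=\dep_x(e)$.
The \emph{pivot} $(d,e)$ takes $x$ to
\begin{equation}\label{eq:pivot}
y=x+\gamma(\chi_e-\chi_d),\qquad \gamma=f(G-d)-x(G-d).
\end{equation}
A step length of this form is also used in \cite[Lemma 3.2]{mnz}.

\begin{lemma}\label{le:pivot}
\begin{itemize}
\item[\rm(a)] We have $\gamma>0$ and $y\in V$. Given $G$, an ordering of $y$ can be found in $\OO(n)$ time.
\item[\rm(b)] A signed set $T$ with $\chi_T(d)=\chi_T(e)$ is tight at $x$ if and only if it is tight at $y$.
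\item[\rm(c)] We have $\dep_y(d)=G$ and $e\lessdot_y d$, and the pivot $(e,d)$ takes $y$ to $x$.
\item[\rm(d)] The orders $\preceq_x$ and $\preceq_y$ agree on the literals whose indices do not occur in $G$.
In particular, such a literal is saturated at both vertices or at neither.
\end{itemize}
\end{lemma}
\prf
(a) Put $S=G-d-e$.
At $x$, the sets $S$, $S+d$ and $G$ are down-sets and $S+e$ is not.
Thus $\gamma>0$.
List $S$ in the order of $L$, then $d,e$, and then those of $e_1,\dots,e_n$ whose indices do not occur in $G$.
The prefixes beyond $G$ have the form $G\circ S_t$, so all prefixes are tight and this is an ordering of $x$.
Exchanging $d$ and $e$ in it gives $y$ by Theorem \ref{th:ext}.

(b) Such a set has $x(T)=y(T)$.

(c) At $y$, the sets $S$ and $G$ are tight and $S+d$ has slack $\gamma$.
Hence $e\lessdot_y d$.
The set $\dep_y(d)\subseteq G$ contains $d$ and $e$, so it is tight at $x$ by (b), and therefore equals $G$.
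The reverse pivot has the same step length $\gamma$.

(d) On these literals $\chi_{G\circ T}$ agrees with $\chi_T$.
Their order is thus determined by the tight supersets of $G$, which are the same at $x$ and $y$ by (b).
\pend

\subsection{Reverse search on a forest}

Let $V_0\subseteq V$ be a set of \emph{roots}.
A \emph{local search function} is a map $g:V\setminus V_0\to V$ whose iteration leads from every vertex to a root.
It defines a forest in which $y$ is a \emph{child} of $g(y)$.
Reverse search \cite{af} traverses this forest depth first.
It needs no stack: to go back from $y$, it computes $g(y)$ and resumes the scan of the children of $g(y)$ after $y$.

\section{A nearly linear enumeration algorithm}\label{sec:alg}

We begin with the roots.
For $x\in V$ put $A_0=\emptyset$.
For $t=1,2,\dots$, let $A_t=A_{t-1}+t$ if this set is tight, and otherwise let $A_t=A_{t-1}+\bar t$ if that set is tight.
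The first $t$ for which neither is tight is the \emph{level} $\ell(x)$.
If there is no such $t\le n$, then $\ell(x)=n+1$ and $x$ is a root.
The first $t$ steps of this process depend only on $x(1),\dots,x(t)$.

By Theorem \ref{th:ext}, the roots correspond bijectively to the chains $A_0\subset\dots\subset A_n$ in which $A_t$ is $A_{t-1}+t$ or $A_{t-1}+\bar t$, the second choice being allowed only if
\begin{equation}\label{eq:root}
f(A_{t-1}+t)+f(A_{t-1}+\bar t)>2f(A_{t-1}).
\end{equation}
Indeed, when $A_{t-1}$ and $A_{t-1}+\bar t$ are tight, (\ref{eq:root}) says that $A_{t-1}+t$ is not.
To list the roots, start with all literals positive.
Then repeatedly negate the last positive literal for which (\ref{eq:root}) holds, and make all later literals positive.
This takes $\OO(n)$ time per root and $\OO(n)$ space.
\medskip

Call a saturated literal $s$ \emph{regular} at $x$ if it has the largest index in $\dep_x(s)$, and \emph{irregular} otherwise.
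The local search function will move an irregular literal downward.

Let $y$ be a vertex of level $i\le n$.
Its \emph{anchor} $a=a(y)$ is $i$ if $i$ is saturated, and $\bar i$ otherwise.
The anchor is saturated, since any ordering of $y$ contains $i$ or $\bar i$.
By Lemma \ref{le:order}(b), $A_{i-1}\cup\dep_y(a)$ is a tight signed set.
So the literals of $\dep_y(a)$ of index less than $i$ lie in $A_{i-1}$ and are regular.
Moreover, $a$ is irregular, since otherwise this tight set would be $A_{i-1}+a$.

For $z\in\dep_y(a)$, let $\depth_y(z)$ be the largest $k$ for which there is a chain $z=z_0\prec_y\dots\prec_y z_k=a$.
Put
\[
\key_y(z)=(\depth_y(z),|z|).
\]
Keys are compared lexicographically.
They are distinct, and $z\prec_y z'$ implies $\key_y(z)>\key_y(z')$.
Define
\begin{align*}
c(y)&=\text{the irregular literal of $\dep_y(a)$ with the largest key},\\
s(y)&=\text{the literal of $\dep_y(c(y))$ with the largest index}.
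\end{align*}
Then $i\le|c(y)|<|s(y)|$, and all literals strictly below $c(y)$ are regular.
A literal strictly between $s(y)$ and $c(y)$ would be irregular, so $s(y)\lessdot_y c(y)$.
We define $g(y)$ to be the result of the pivot $(s(y),c(y))$ at $y$.

To describe the reverse steps, put
\[
\Gamma_x=\{(c,s)\mid s\text{ is regular at $x$ and }c\lessdot_x s\}.
\]
A pair $(c,s)\in\Gamma_x$ is a \emph{candidate} at $x$ if every literal of $\dep_x(s)-c$ is regular at $x$.

\begin{proposition}\label{pr:valid}
Let $y$ have level $i\le n$, and put $a=a(y)$, $c=c(y)$, $s=s(y)$ and $x=g(y)$.
Then $(c,s)$ is a candidate at $x$, and one of the following holds.
\begin{itemize}
\item[\rm(A)] $c=a$ and $\ell(x)\ge i$; if $\ell(x)=i$, then $a(x)=a$.
\item[\rm(B)] $|c|>i$, $\ell(x)=i$, $a(x)=a$ and $c\in\dep_x(a)\subseteq\dep_y(a)$.
\end{itemize}
Furthermore, $g$ is a local search function.
\end{proposition}
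\prf
By Lemma \ref{le:pivot}(c), $c\lessdot_x s$ and $G:=\dep_x(s)=\dep_y(c)$.
Hence $s$ is regular at $x$.
The set $G-c-s$ is tight at both vertices, and $x$ and $y$ agree on it.
Its literals therefore have the same sets $\dep$ at $x$ and $y$, and they are regular.
So $(c,s)$ is a candidate.
Note also that $x$ and $y$ agree at all indices less than $|c|$.

Suppose $c=a$.
Then $\ell(x)\ge i$, and $a\in G$ is saturated at $x$.
If $\bar a$ is saturated at $x$, then $\dep_x(\bar a)$ contains $\bar a$ and $\bar s$, so it is tight at $y$, and $\bar a$ is saturated at $y$.
Hence the anchor does not change when $\ell(x)=i$.
This is (A).

Suppose $c\ne a$.
Then $|c|>i$, so $\ell(x)=i$.
Since $G\subseteq\dep_y(a)-a$, Lemma \ref{le:pivot}(d) gives $a(x)=a$.
The set $\dep_y(a)$ contains $c$ and $s$, so it is tight at $x$ and contains $\dep_x(a)$.
If $\dep_x(a)$ did not contain $c$, it would contain none of $c,s,\bar c,\bar s$.
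It would then be tight at $y$, contrary to $c\in\dep_y(a)$.
This is (B).

Finally, suppose that $g$ has a cycle.
The level never decreases, so the level and the anchor $a$ are constant on the cycle.
The value at $a$ increases in case (A) and is unchanged in case (B), so only (B) occurs.
Then $D=\dep(a)$ is constant as well.
Each step raises the value at some $c\in D$ and lowers the value at some $s\in D$ with $|s|>|c|$.
Thus the vector of values on $D$, arranged by increasing index, increases lexicographically at every step, a contradiction.
\pend

A single vertex may have quadratically many candidates, but the average number is linear.

\begin{lemma}\label{le:count}
For $(c,s)\in\Gamma_x$, let $y$ be the result of the pivot $(c,s)$ at $x$.
Then $(y,c)$ determines $(x,c,s)$.
Consequently $\sum_{x\in V}|\Gamma_x|\le2n|V|$.
Also, $|\Gamma_x|\le n(n-1)$ for every $x$.
\end{lemma}
\prf
By Lemma \ref{le:pivot}(c), $s$ is the literal of largest index in $\dep_y(c)$, and the pivot $(s,c)$ takes $y$ to $x$.
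For the last claim, a regular literal $s$ has at most $|s|-1$ literals strictly below it.
\pend

We next decide which candidates lead to children.
Fix a candidate $(c,s)$ at $x$, put $G=\dep_x(s)$, and let $y$ be the result of the pivot $(c,s)$.
We say that the candidate \emph{succeeds} if $y$ is not a root and $c(y)=c$.
In that case $s(y)=s$ and $g(y)=x$.
By Proposition \ref{pr:valid}, the successful candidates at $x$ correspond bijectively to the children of $x$.

As in the proof of that proposition, the literals of $G-c-s$ are regular at $y$.
So is $s$, because $\dep_y(s)\subseteq G$.
Therefore
\begin{equation}\label{eq:only}
c\text{ is the only literal of $G=\dep_y(c)$ that is irregular at }y.
\end{equation}

\begin{lemma}\label{le:testA}
Suppose $i:=|c|\le\ell(x)$.
The candidate succeeds if and only if
\begin{itemize}
\item[\rm(A1)] neither $A_{i-1}+i$ nor $A_{i-1}+\bar i$ is tight at $y$, and
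\item[\rm(A2)] $c=i$, or $i$ is not saturated at $y$.
\end{itemize}
\end{lemma}
\prf
The set $A_{i-1}$ is the same for $x$ and $y$, so the conditions say that $\ell(y)=i$ and $a(y)=c$.
If they hold, then $c(y)=c$ by (\ref{eq:only}).
Conversely, a successful candidate with $|c|\le\ell(x)$ falls under case (A) of Proposition \ref{pr:valid}.
\pend

\begin{lemma}\label{le:testB}
Suppose $|c|>\ell(x)$.
Put $a=a(x)$, $D=\dep_x(a)$ and $D_t=\{z\in D\mid\depth_x(z)\ge t\}$.
The candidate succeeds if and only if it passes the following tests in turn.
\begin{itemize}
\item[\rm(B1)] $c\in D$ and $\bar s\notin D$.
\item[\rm(B2)] The least integer $\delta\ge0$ for which $(G\cup D_\delta)-c$ is tight at $y$ is positive.
\item[\rm(B3)] Every $z\in D-c$ that is irregular at $x$ has $\key_x(z)<(\delta,|c|)$.
\item[\rm(B4)] The set $M=(G\cup Z')-c-s$ is tight at $x$, where
\[
Z=\{z\in D\setminus G\mid\key_x(z)>(\delta,|c|)\},\qquad Z'=\{z\in Z\mid|z|<|s|\}.
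\]
\end{itemize}
\end{lemma}
\prf
A successful candidate with $|c|>\ell(x)$ falls under case (B) of Proposition \ref{pr:valid}.
Since $s\in\dep_y(a)$ in that case, (B1) is necessary.
Assume (B1) from now on.

By Lemma \ref{le:order}(b), $D\cup G$ is a tight signed set at $x$.
The sets $G\cup D_t$ are then tight at both $x$ and $y$.
Put $W=D\setminus G$.
We have $a\in W$, because $c\prec_x a$, $c\lessdot_x s$ and $a\ne s$.
By Lemma \ref{le:pivot}(d) the two orders agree on $W$, so
\begin{equation}\label{eq:same}
G\cup\dep_x(z)=G\cup\dep_y(z)\qquad(z\in W).
\end{equation}
Since $|c|>\ell(x)$ we have $\ell(y)=\ell(x)$, and the same lemma gives $a(y)=a$.
\smallskip

\noindent{\bf Claim 1:} \emph{Test {\rm(B2)} is passed if and only if $c\in\dep_y(a)$.
In that case $\dep_y(a)=D\cup G$, $\key_y(c)=(\delta,|c|)$, and $\key_y=\key_x$ on $W$.}
\smallskip

The set $(G\cup D_t)-c$ is tight at $y$ exactly when no literal of $W\cap D_t$ is above $c$ at $y$.
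This condition is monotone in $t$ and holds for $t=n$.
As $a$ is the greatest element of $W$, it fails for $t=0$ exactly when $c\prec_y a$.

Suppose $c\prec_y a$.
Then $\dep_y(a)$ contains $G$, and (\ref{eq:same}) gives $\dep_y(a)=D\cup G$.
Since $G$ is a down-set in both orders, a chain from a literal of $W$ up to $a$ stays in $W$.
Hence the depths agree on $W$.
Finally, $\delta$ exceeds by one the largest depth of a literal of $W$ above $c$ at $y$, so $\delta=\depth_y(c)$.
This proves Claim 1.
\smallskip

Thus (B2) is necessary, and we assume it.
By Claim 1 and (\ref{eq:only}), the candidate succeeds if and only if all literals of $Z$ are regular at $y$.
On the other hand, all literals of $G-c$ are regular at $x$, so (B3) says that all literals of $Z$ are regular at $x$.
The next claim therefore completes the proof.
\smallskip

\noindent{\bf Claim 2:} \emph{All literals of $Z$ are regular at $y$ if and only if they are all regular at $x$ and $M$ is tight at $x$.}
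\smallskip

A literal of $Z\setminus Z'$ has a larger index than every literal of $G$.
By (\ref{eq:same}), it is regular at both vertices or at neither.
The vectors $x$ and $y$ agree on $M$.
So if $M$ is tight at one of them, it is tight at both, and each literal of $Z'$ has the same set $\dep$ at both.

It remains to show that $M$ is tight at $y$ when all literals of $Z'$ are regular at $y$.
Let $z\in Z'$.
All indices in $\dep_y(z)$ are less than $|s|$.
So $\dep_y(z)$ does not contain $s$, and it does not contain $c$ because $s\prec_y c$.
Its literals outside $G$ have keys at least $\key_x(z)$, so they lie in $Z'$.
Hence $\dep_y(z)\subseteq M$.
As $G-c-s$ is a down-set at $y$, so is $M$.
\pend

We can now state the algorithm.
The current vertex is always stored with an ordering.
Candidates $(c,s)$ are sorted by the integer $s$ and then by the integer $c$.
The bit $p$ records the parity of the distance from the root and implements the alternating output of \cite{uno}.

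\medskip\noindent\hrulefill\\
{\sf Algorithm 1: Listing the vertices of ${\rm P}_*(f)$}\\[-1.5ex]
\mbox{}\hrulefill\\
{\bf Input:} An oracle for a bisubmodular function $f$.\smallskip\\
{\bf Output:} Every vertex of ${\rm P}_*(f)$, exactly once.\smallskip\\
{\bf Next root:} Stop if no root is left. Otherwise let $x$ be the next root and put $p=0$.\smallskip\\
{\bf Enter:} If $p=0$, output $x$. Place the pointer before the first candidate.\smallskip\\
{\bf Reverse search:} Call Procedure 1. If it returns no candidate, go to Forward traverse.\smallskip\\
{\bf Reverse traverse:} Apply the returned pivot to $x$, flip $p$, and go to Enter.\smallskip\\
{\bf Forward traverse:} If $p=1$, output $x$. If $x$ is a root, go to Next root.
Otherwise place the pointer at $(c(x),s(x))$, replace $x$ by $g(x)$, flip $p$, and go to Reverse search.\medskip\\
{\bf Procedure 1, Find the next child:}
Compute the level and the regular literals of $x$.
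If $x$ is not a root, compute $D=\dep_x(a(x))$, its keys, and the (at most) two irregular literals of $D$ with the largest keys.
For each regular $s$ in turn, starting from the pointer, list $\dep_x(s)$ and sort the candidates $(c,s)$.
Test those after the pointer by Lemmas \ref{le:testA} and \ref{le:testB}, and return as soon as one succeeds.\\[-1.5ex]
\mbox{}\hrulefill
\medskip

\noindent{\bf Example 1:}
Let ${\rm P}_*(f)$ be the quadrilateral with vertices $(1,2)$, $(1,0)$, $(-1,0)$ and $(0,-1)$.
The first three are roots, and $(0,-1)$ has level $1$ and anchor $1$.
There is no candidate at $(1,2)$ or at $(0,-1)$.
At $(1,0)$, the candidate $(1,\bar2)$ leads to $(0,-1)$ and succeeds.
At $(-1,0)$, the candidate $(\bar1,2)$ leads to $(1,2)$ and fails (A1), while $(\bar1,\bar2)$ leads to $(0,-1)$ and fails (A2).
\medskip

The next lemma supplies the parts of the signed poset that Procedure 1 needs.

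\begin{lemma}\label{le:sub}
Given a vertex $x$ with an ordering, the following can be done in $\OO(n)$ space.
\begin{itemize}
\item[\rm(a)] In $\OO(n)$ time, decide whether a literal $e$ is saturated, and if so find a tight set containing it.
\item[\rm(b)] Given a tight set containing $e$, list $\dep_x(e)$ in time
\[
\OO(\min\{n,\ |\dep_x(e)|\log n\}).
\]
\item[\rm(c)] In $\OO(n\log n)$ time, find tight sets $T_0,\dots,T_n$, with constant-time membership tests, such that all indices in $T_m$ are at most $m$, and a literal $s$ is regular if and only if $T_{|s|-1}+s$ is tight.
\item[\rm(d)] If $x$ is not a root, compute all depths in $\dep_x(a(x))$ in $\OO(n\log n)$ time.
\end{itemize}
\end{lemma}
\prf See \ref{app:sub}. \pend

In particular, $g(x)$ can be computed in $\OO(n\log n)$ time, and so can the data that Procedure 1 prepares before its loop.
Inside the loop, $G=\dep_x(s)$ is listed by part (b) from the tight set $T_{|s|-1}+s$.

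If a set differs in a constant number of literals from a set $S$ known to be tight, we can test its tightness in constant time, since $x(S)=f(S)$.
A literal $c\in G-s$ is a lower cover of $s$ exactly when $G-c-s$ is tight.
After counting the irregular literals of $G$, we thus obtain the candidates $(c,s)$ in $\OO(|G|)$ time.
The step length (\ref{eq:pivot}) and the tests (A1), (B1) and (B3) take constant time, and (B2) is a binary search on $\delta$.
Once (B3) holds, the literals of $Z'$ are regular at $x$, so $G\cup Z'$ is a down-set at $x$, and (B4) takes constant time as well.

Hence a candidate is tested in $\OO(\log n)$ time, except when (A1) holds and $c=\bar i$.
In that case (A2) takes $\OO(n)$ time by Lemmas \ref{le:pivot}(a) and \ref{le:sub}(a).
Let $\phi_x$ be the number of these exceptional candidates at $x$.
For such a candidate $c=-\ell(y)$ is determined by $y$, so Lemma \ref{le:count} gives
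\begin{equation}\label{eq:phi}
\sum_{x\in V}\phi_x\le|V|.
\end{equation}

With more space, the sets $\dep_x(s)$ that matter can be assembled from one another, which saves oracle calls.

\begin{lemma}\label{le:batch}
Given a vertex $x$ with an ordering, the sorted list of all successful candidates at $x$ can be computed with $\OO((n+|\Gamma_x|)\log n+n\phi_x)$ oracle calls, in $\OO(n^2+n|\Gamma_x|)$ time and $\OO(n^2)$ space.
\end{lemma}
\prf See \ref{app:batch}. \pend

\begin{theorem}\label{th:main}
Let a bisubmodular function $f$ on $N$ be given by an evaluation oracle, and let $V$ be the vertex set of ${\rm P}_*(f)$.
\begin{itemize}
\item[\rm(i)] {\sf Algorithm 1} outputs every vertex exactly once, in $\OO(n^2|V|)$ time and $\OO(n)$ space.
\item[\rm(ii)] If $N$ is first renumbered by a uniformly random permutation, the expected running time is $\OO(n\log n\,|V|)$.
\item[\rm(iii)] There is a deterministic implementation that makes $\OO(n\log n\,|V|)$ oracle calls and uses $\OO(n^2|V|)$ time and $\OO(n^2)$ space.
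\end{itemize}
\end{theorem}
\prf
(i) By Proposition \ref{pr:valid} and Lemmas \ref{le:testA} and \ref{le:testB}, the algorithm traverses a spanning forest of $V$ depth first.
It outputs a vertex on entering it if $p=0$, and on leaving it for the last time if $p=1$.
It stores a constant number of arrays of length $\OO(n)$.

There are at most $2|V|$ pivots and at most $2|V|$ calls of Procedure 1.
We charge $\OO(n\log n)$ to each.
This pays for the roots, for $g$, for the preparation in Procedure 1, and for listing and sorting again at the literal $s$ under the pointer.
Apart from this, each set $\dep_x(s)$ with $s$ regular is listed once, and each candidate is sorted and tested once.
By Lemma \ref{le:count} and (\ref{eq:phi}), sorting and testing cost $\OO(n\log n\,|V|)$ in total.
The running time is therefore
\begin{equation}\label{eq:total}
\OO\Bigl(n\log n\,|V|+\sum_{x\in V}\ \sum_{s\text{ regular at }x}\min\{n,\ |\dep_x(s)|\log n\}\Bigr),
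\end{equation}
which is $\OO(n^2|V|)$.

(ii) The vertices, their saturated literals and the sets $\dep_x(s)$ do not depend on how the elements are numbered.
Fix $x$ and a saturated literal $s$.
Each of the $|\dep_x(s)|$ elements occurring in $\dep_x(s)$ is equally likely to receive the largest number.
So $s$ is regular with probability $1/|\dep_x(s)|$, and
\[
\mathbb{E}\Bigl[\sum_{s\text{ regular at }x}|\dep_x(s)|\Bigr]\le2n .
\]
The claim follows from (\ref{eq:total}) by linearity of expectation.

(iii) We traverse the same forest, but on entering $x$ we compute all its successful candidates by Lemma \ref{le:batch}.
Doing so once for every vertex costs $\OO(n\log n\,|V|)$ calls and $\OO(n^2|V|)$ time, by Lemma \ref{le:count} and (\ref{eq:phi}).
A single such computation takes $\OO(n^3)$ time.
Moving to a child, given its candidate, or to the parent takes $\OO(n\log n)$ time.

For the vertices on the current path from the root, we store the lists of successful candidates not yet used.
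The size of a list is its length plus one, so it is at most $n^2$.
While the total size exceeds $2n^2$, we discard the stored list nearest to the root.
When we return to a vertex whose list was discarded, we compute the list again and keep the part after the pointer.
The space is $\OO(n^2)$.

Call a vertex \emph{large} if its subtree has more than $n^2$ vertices, and let $k_x$ be the number of large children of $x$.
When the list of $x$ is discarded, the remaining lists have total size more than $n^2$.
Their owners and entries are distinct vertices in the subtree of the child of $x$ being visited, so that child is large.
Hence the list of $x$ is computed at most $1+k_x\le2+\max\{k_x-1,0\}$ times.
In the forest formed by the large vertices, $\sum_x\max\{k_x-1,0\}$ is at most the number of leaves.
These leaves have disjoint subtrees, so there are at most $|V|/n^2$ of them.
All computations beyond two per vertex thus take $\OO(n|V|)$ time in total, and the stated bounds follow.
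\pend

The \emph{delay} is the longest time spent before the first output, between two consecutive outputs, or after the last output.

\begin{proposition}\label{pr:delay}
For every numbering of $N$, {\sf Algorithm 1} has delay $\OO(n^3)$.
\end{proposition}
\prf
An \emph{event} is the entering of a vertex or the final leaving of it.
The events without output are entering with $p=1$ and leaving with $p=0$.
After either of them, the algorithm next enters a vertex with $p=0$, leaves a vertex with $p=1$, or stops.
So at least one of any two consecutive events produces an output.
Between consecutive events there are a constant number of moves and at most one call of Procedure 1.
Such a call lists at most $2n$ sets and tests fewer than $n^2$ candidates, each in $\OO(n)$ time.
\pend

\section{Concluding remarks}\label{sec:con}

We have reduced the time per vertex for bisubmodular polyhedra from $\OO(n^4)$ to an expected $\OO(n\log n)$, and the space from $\OO(n^2)$ to $\OO(n)$ (Theorem \ref{th:main}).
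Two facts account for most of the gain.
\begin{itemize}
\item[-] A child is always reached by a pivot $(c,s)$ in which $s$ has the largest index in $\dep_x(s)$.
There are at most $2n|V|$ such pivots, and after a random renumbering they are cheap to find.
\item[-] Apart from at most $|V|$ exceptions, one binary search decides whether such a pivot leads to a child.
\end{itemize}
We do not know whether the factor $\log n$ can be removed, or whether nearly linear time per vertex is possible deterministically when oracle calls have unit cost.
It is also open whether nearly linear delay can be achieved in polynomial space.

\appendix

\section{The proof of Lemma \ref{le:sub}}\label{app:sub}

We keep the position of every literal in $L$ in an array.
If $T$ is tight, then so is $T\cap L_q$, since $L_q$ is a down-set.
\medskip

(a) If $e\in S_n$, return $S_n$.
Otherwise $\bar e\in S_n$.
Starting from $R=\emptyset$, scan $e_1,\dots,e_n$, skipping $\bar e$, and add $e_t$ to $R$ whenever $R+e_t$ is tight.
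By induction, the literals left out form the set $U=\{z\in S_n\mid\bar e\preceq_x z\}$.
If $e$ is saturated, then $\dep_x(e)\cap\bar S_n=\bar U$, so $R\cup\bar U=\dep_x(e)\circ S_n$ is tight.
Conversely, $R\cup\bar U$ contains $e$.
It therefore suffices to test this set.
\medskip

(b) Let $T\ni e$ be tight.
We maintain a position $r$ and the set $Q=\dep_x(e)\setminus L_r$.
Initially $Q=\{e\}$ and $r$ is the position just before $e$.
For $q\le r$, the set $(T\cap L_q)\cup Q$ is tight if and only if it contains $\dep_x(e)$.
This condition is monotone in $q$.
It is tested in constant time, because the value of $x$ on this set is $f(T\cap L_q)+x(Q)$.
Find the least such $q$.
If $q=0$, then $Q=\dep_x(e)$.
Otherwise the $q$th term of $L$ is the last literal of $\dep_x(e)\setminus Q$.
Add it to $Q$, put $r=q-1$, and repeat.

Searching downward from $r$ with doubling steps, and then by bisection, finds $q$ in $\OO(\log(2+r-q))$ time.
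There are $|\dep_x(e)|$ rounds, and the differences $r-q$ sum to at most $2n$.
This gives both bounds.
The array that marks $Q$ is cleared after use in $\OO(|Q|)$ time.
\medskip

(c) We let $T_m$ be an inclusionwise maximal tight set whose indices are at most $m$.
Every index of a tight set $R$ with indices at most $m$ then occurs in $T_m$, since otherwise $T_m\circ R$ would be larger.
If $s$ is regular, we apply this to $R=\dep_x(s)-s$ and find that $T_{|s|-1}\circ\dep_x(s)=T_{|s|-1}+s$ is tight.
The converse is immediate.

We compute these sets for $m=n,n-1,\dots,0$ by updating one set $T$, starting from $T_n=S_n$.
If the index $m$ does not occur in $T_m$, put $T_{m-1}=T_m$.
Otherwise let $u\in T_m$ have index $m$, and perform two steps.
\begin{itemize}
\item[1.] Delete $u$ from $T$.
While $T$ is not tight, find the least $q$ for which $T\cap L_q$ is not tight, and delete the $q$th term of $L$ from $T$.
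Let $U$ be the set of deleted literals.
\item[2.] Scan the literals $z\in\bar U-\bar u$ in the order of $L$, and add $z$ to $T$ whenever $T+z$ is tight.
The result is $T_{m-1}$.
\end{itemize}
In Step 1, each literal deleted after $u$ lies above an earlier deleted one, and the final set is a down-set.
Thus $U=\{z\in T_m\mid u\preceq_x z\}$.
The deletions occur in the order of $L$, so reversing them gives the order needed in Step 2.

Suppose that $T_{m-1}$ is not maximal.
Then $T_{m-1}+z$ is tight for some $z\notin T_{m-1}$ with $|z|<m$.
The index of $z$ occurs in $T_m$ and not in $T_{m-1}$, so $z\in U\cup\bar U$.
We have $z\notin U$, since $u\notin T_{m-1}+z$.
Hence $z$ was scanned in Step 2.
All literals strictly below $z$ lie in $T_{m-1}$ and precede $z$ in $L$, so they were present at that moment.
Then $z$ would have been added, a contradiction.

A literal deleted in stage $m$ is equal to or above $u$, so it lies in no later set $T_{m'}$, $m'<m$.
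There are therefore at most $2n$ deletions in all, and at most $2n$ literals are scanned in Step 2.
Moreover, $\{m\mid z\in T_m\}$ is an interval for each $z$, and we store its endpoints.
To find $q$, keep a balanced binary tree over the positions of $L$, in which each node holds the sum of $x(z)$ over the literals $z\in T$ in its range.
Tightness of $T\cap L_q$ is monotone in $q$, so one descent of the tree finds $q$ in $\OO(\log n)$ time.
An update of $T$ takes the same time.
The total is $\OO(n\log n)$.
\medskip

(d) Compute $D=\dep_x(a(x))$ by (a) and (b).
Process its literals in the reverse order of $L$, giving unprocessed literals the provisional depth $\infty$.
When $z$ is processed, all literals of $D$ strictly above it have their true depths.
The set $R_t$ of literals of $D$ with current depth at least $t$ is a down-set containing $z$.
The set $R_t-z$ is tight exactly when no literal of $D$ strictly above $z$ has depth at least $t$.
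The least such $t\ge0$ is $\depth_x(z)$, and bisection finds it in $\OO(\log n)$ time.
\pend

\section{The proof of Lemma \ref{le:batch}}\label{app:batch}

\noindent{\bf Claim I:} \emph{If a candidate $(c,s)$ succeeds and $c$ is irregular at $x$, then $x$ is not a root and $c=c(x)$.}
\smallskip

First let $i=|c|\le\ell(x)$, so that case (A) of Proposition \ref{pr:valid} holds.
If $\ell(x)>i$, then the tight set $A_i$ of $x$ contains $c$ or $\bar c$.
The first is impossible because $c$ is irregular.
The second is impossible because $\bar s\prec_x\bar c$ and $|s|>i$.
Hence $\ell(x)=i$ and $a(x)=c$.
All other literals of $\dep_x(c)\subseteq\dep_x(s)$ are regular, so $c=c(x)$.

Now let $|c|>\ell(x)$, and use the notation of Lemma \ref{le:testB} and its proof.
If $z\in W$ is not above $c$ at $x$, then $\dep_x(z)$ contains none of $c,s,\bar c,\bar s$.
It is thus tight at $y$, and $z$ is not above $c$ at $y$.
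Hence $\delta\le\depth_x(c)$.
By (B3), $c$ has the largest key among the irregular literals of $D$.
This proves Claim I.
\medskip

Call a saturated literal $z$ \emph{good} if $\dep_x(z)$ contains no irregular literal other than $c(x)$.
If $x$ is a root, no irregular literal is allowed.
By Claim I, it suffices to find $\dep_x(s)$ and the lower covers of $s$ for all good regular $s$.

Prepare the same data as in Procedure 1.
If $x$ is not a root, then $c(x)$ is good, and we compute $\dep_x(c(x))$ by Lemma \ref{le:sub}(b).
Process the regular literals $s$ by increasing index, storing $\dep_x(s)$ as a characteristic vector for each good one.
To process $s$, put $T=T_{|s|-1}$ and maintain a down-set $Q\subseteq\dep_x(s)-s$, initially empty.
While $Q+s$ is not tight, find by bisection the least $q$ for which $((T\cap L_q)\cup Q)+s$ is tight.
Each test takes constant time, because $(T\cap L_q)\cup Q$ is tight.

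The $q$th term $z$ of $L$ is the last literal of $\dep_x(s)-s$ outside the down-set $Q$, so $z\lessdot_x s$.
We already know whether $z$ is good: a regular $z$ has been processed, and an irregular $z$ is good only if $z=c(x)$.
If $z$ is not good, neither is $s$, and we go on to the next regular literal.
Otherwise we replace $Q$ by $Q\cup\dep_x(z)$, which takes $\OO(n)$ time and no oracle call.
When $Q+s$ becomes tight, $s$ is good and $\dep_x(s)=Q+s$.
Every lower cover of $s$ has then been found, since none lies strictly below another.

Each bisection yields a different pair of $\Gamma_x$.
This stage therefore uses $\OO((n+|\Gamma_x|)\log n)$ oracle calls, $\OO(n^2+n|\Gamma_x|)$ time and $\OO(n^2)$ space.
Finally, we sort and test the candidates among the pairs found for good $s$.
This takes $\OO(|\Gamma_x|\log n+n\phi_x)$ calls and, since $\phi_x\le|\Gamma_x|$, it takes $\OO(n|\Gamma_x|)$ time.
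\pend

\begin{thebibliography}{99}
\bibitem{andof} K. Ando, S. Fujishige, On structures of bisubmodular polyhedra, Math. Program. 74 (1996) 293--317.
\bibitem{af} D. Avis, K. Fukuda, Reverse search for enumeration, Discrete Appl. Math. 65 (1996) 21--46.
\bibitem{bct} R.E. Bixby, W.H. Cunningham, D.M. Topkis, The partial order of a polymatroid extreme point, Math. Oper. Res. 10 (1985) 367--378.
\bibitem{bc} A. Bouchet, W.H. Cunningham, Delta-matroids, jump systems, and bisubmodular polyhedra, SIAM J. Discrete Math. 8 (1995) 17--32.
\bibitem{bl} M.R. Bussieck, M.E. L\"ubbecke, The vertex set of a 0/1-polytope is strongly $\mathcal{P}$-enumerable, Comput. Geom. 11 (1998) 103--109.
\bibitem{clssw} D. Chakrabarty, Y.T. Lee, A. Sidford, S. Singla, S.C. Wong, Faster matroid intersection, in: Proc. 60th IEEE Symposium on Foundations of Computer Science, 2019.
\bibitem{ck} R. Chandrasekaran, S.N. Kabadi, Pseudomatroids, Discrete Math. 71 (1988) 205--217.
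\bibitem{cohen} E. Cohen, Size-estimation framework with applications to transitive closure and reachability, J. Comput. System Sci. 55 (1997) 441--453.
\bibitem{fink} J. Fink, P. Hlad\'{\i}k, A. Merino, O. Mi\v{c}ka, T. M\"utze, Faster and simpler traversal of 0/1-polytopes, arXiv:2607.17590, 2026.
\bibitem{fuji} S. Fujishige, Submodular Functions and Optimization, 2nd ed., Elsevier, 2005.
\bibitem{mnz} Y. Matsui, T. Naitoh, P. Zhan, A first efficient algorithm for enumerating all the extreme points of a bisubmodular polyhedron, arXiv:2405.01039, 2024.
\bibitem{mm} A. Merino, T. M\"utze, Traversing combinatorial 0/1-polytopes via optimization, SIAM J. Comput. 53 (2024) 1257--1292.
\bibitem{reiner} V. Reiner, Signed posets, J. Combin. Theory Ser. A 62 (1993) 324--360.
\bibitem{uno} T. Uno, Two general methods to reduce delay and change of enumeration algorithms, Technical Report NII-2003-004E, National Institute of Informatics, 2003.
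\bibitem{zhan} P. Zhan, A polynomial algorithm for enumerating all vertices of a base polyhedron, J. Oper. Res. Soc. Japan 40 (1997) 329--340.
\end{thebibliography}

\end{document}
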